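# An Arcsine Law for the Parent Distribution of Boosted Hierarchical Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical Dirichlet process (HDP) mixture, everything that one group passes to another goes through the parent distribution. Frequentist theory for a fixed number of groups shows that the group densities are recovered, but it is silent on the parent. We determine the posterior limit of the parent for univariate Gaussian mixtures with known variance and compactly supported base measure. If one group is observed and its true mixing distribution is spread over an interval, the posterior collapses onto the arcsine law of that interval, whatever the shape of the mixing distribution. For several groups with disjoint supports, and for the boosted HDP, the limit is an explicit tilt of arcsine laws and of the base measure by Green functions. The truth enters only through the endpoints of the supports, and the sample sizes only through the ratios of their logarithms. If instead the true mixing distributions are finite, with arbitrary overlap, the parent concentrates on the most widely shared atoms. The main proof uses Gaussian quadrature to evaluate the prior density of a growing number of moments.

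**Keywords:** Bayesian asymptotics, borrowing of information, Christoffel function, equilibrium measure, Gaussian quadrature, hierarchical process, Pitman–Yor process.

## 1. Introduction

The hierarchical Dirichlet process of Teh et al. (2006) links several mixture models by drawing their mixing distributions from a Dirichlet process (DP) centered at a common random *parent*. The parent is usually read as the overall popularity of the latent features. It also has an operational meaning, since its posterior mean is the predictive distribution of a feature in a group that has not yet been observed. Its finite sample theory is well developed (Camerlenghi et al., 2019).

Catalano et al. (2022) studied these models when the number of groups is fixed, each group has a fixed true density, and the sample sizes diverge at different speeds. They introduced the *boosted* HDP (bHDP), whose parent is a Pitman–Yor process, and obtained contraction rates for the group densities. The rates do not depend on the boosting parameter. In their framework there is no true parent, yet the parent has a posterior distribution, and that posterior determines what a new or small group inherits. We ask where it goes.

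One might expect the posterior of the parent to remain diffuse, because only finitely many groups are seen, or to settle near an average of the true mixing distributions. Both guesses can fail, as our three findings show.

(i) For the HDP with one group whose mixing distribution is spread over an interval, the posterior of the parent concentrates at the arcsine law of the interval.

(ii) For several groups spread over disjoint intervals, it concentrates at an explicit distribution. This depends on the boosting parameter and on the logarithms of the sample sizes, but not on the shapes of the mixing distributions. Groups with arbitrary, possibly overlapping, mixing distributions may be added if they are much smaller.

(iii) If all mixing distributions are finite and some atoms are common to all groups, the parent concentrates on those atoms, however small their true weights.

The closest earlier result is due to Nguyen (2016), who also works with a known kernel and a bounded parameter set; see Nguyen and Wei (2026) for a recent account. There the groups are generated from a true atomic parent, which is recovered as the number of groups diverges. Korwar and Hollander (1973) recover a diffuse base measure from a single DP, but from direct observations, without a kernel. For direct observations James (2008) found the limit of the Pitman–Yor posterior under a continuous truth. Recent results on latent structure in infinite mixtures (Ascolani, 2026; Bariletto et al., 2026) concern the mixing measure of one exchangeable sample. We know of no result that identifies the limit of the parent in a mixture with a fixed number of groups.

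The arcsine law arises for the following reason. A Gaussian mixture sample of size $n$ determines about $\log n/\log\log n$ moments of the mixing distribution. The most economical way to match $2k$ moments is Gaussian quadrature with $k$ atoms, and quadrature nodes follow the arcsine law. The parent essentially counts atoms and is insensitive to their weights. The role of the arcsine law in random moment problems is well known (Chang et al., 1993; Gamboa and Rouault, 2010), and so is that of moment matching in Gaussian mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020).

The difficulty is one of precision. The parent does not enter the likelihood of the group densities, so no test excludes a wrong parent. Standard prior mass bounds lose factors as large as $\exp(k^2\log k)$, whereas the effect to be detected is of size $\exp(k)$. We therefore change variables from atoms to moments and compute the prior density up to $\exp(o(k))$. The likelihood then cancels from Bayes' formula.

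Section 2 collects notation and classical facts, and Section 3 states the results. Section 4 expresses the hierarchical prior in moment coordinates, and Section 5 combines this with the likelihood to prove the main theorem. Section 6 discusses what remains open. The supporting proofs are in Section 7.

## 2. Background and preliminaries

**Sequences and measures.** Positive constants $c,C$ may change from line to line and do not depend on the sample sizes. Inequalities involving the sample sizes are meant to hold once these are large. For vectors, $|\cdot|$ is the maximum norm. Symmetric matrices are ordered as quadratic forms, with scalars standing for multiples of the identity. All mixing measures live on $I=[-A,A]$ and carry the weak topology. We write $\zeta(f)=\int f\,d\zeta$, and $f\zeta$ is the measure with density $f$ with respect to $\zeta$. Lebesgue measure is $\mathscr L$, and $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

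**Gaussian mixtures.** Let $\phi$ be the standard normal density and $p_\zeta=\phi*\zeta$. A probability $F$ on $I$ satisfies $ce^{-A|x|}\le p_F(x)/\phi(x)\le e^{A|x|}$. If $H_j$ are the orthonormal Hermite polynomials, then $p_\zeta/\phi=\sum_j b_j(\zeta)H_j$ with $b_j(\zeta)=\zeta(y^j)/\sqrt{j!}$. We use the norms
$$\|\zeta\|^2=\sum_{j\ge0}b_j(\zeta)^2,\qquad \|\zeta\|_*^2=\sum_{j\ge0}e^{(6A+2)\sqrt j}\,b_j(\zeta)^2,$$
and the elementary bound
$$\sum_{l}\binom jl\frac{r^{2l}}{l!}\le\sum_l\frac{(jr^2)^l}{l!^2}\le e^{2|r|\sqrt j}.\tag{1}$$

**Gamma and Pitman–Yor processes.** If $F\sim\mathrm{DP}(\theta,P)$ and $T\sim\mathrm{Gamma}(\theta)$ are independent, then $TF$ is a gamma process with shape measure $\theta P$. For discrete $P$, its masses are independent $\mathrm{Gamma}(\theta P\{y\})$ variables. If $\gamma$ is a gamma process with finite shape measure $a$ and $\log\lambda$ is bounded, the law of $\gamma/\lambda$ has density
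$$R\mapsto\exp\{a(\log\lambda)+R(1-\lambda)\}\tag{2}$$
with respect to the law of $\gamma$ (Vershik et al., 2004).

Let $\tilde F\sim\mathrm{PY}(\alpha,\theta^*,F^*)$ with $F^*$ diffuse. A sample $x_1,\dots,x_N$ from $\tilde F$ has no ties with probability $V_N=\prod_{j=1}^{N-1}(\theta^*+j\alpha)/(\theta^*+j)$. Given this event, the $x_j$ are iid from $F^*$, and given also their values, $\tilde F$ is distributed as
$$\tilde F^x=\sum_{j=1}^N v_j\delta_{x_j}+v_0Q.\tag{3}$$
Here $(v_0,\dots,v_N)\sim\mathrm{Dir}(\vartheta,1-\alpha,\dots,1-\alpha)$ and $Q\sim\mathrm{PY}(\alpha,\vartheta,F^*)$ are independent, with $\vartheta=\theta^*+N\alpha$ (Pitman, 1996). For positive continuous $f$, the Markov–Krein identities (Cifarelli and Regazzini, 1990; Vershik et al., 2004) give
$$\mathbb E\,\tilde F^x(f)^{-(\theta^*+N)}=F^*(f^\alpha)^{-\vartheta/\alpha}\prod_{j=1}^N f(x_j)^{-(1-\alpha)}.\tag{4}$$
When $\alpha=0$, the first factor is read as $\exp\{-\theta^*F^*(\log f)\}$.

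**Arcsine law and Green function.** For $E=[a,b]$ put $\varrho=(b-a)/4$. The arcsine law $\mu$ of $E$ has density $\pi^{-1}\{(y-a)(b-y)\}^{-1/2}$. The Green function $g$ vanishes on $E$ and equals $\operatorname{arccosh}(|2y-a-b|/(b-a))$ elsewhere. They are related by
$$g(x)=\int\log|x-y|\,\mu(dy)-\log\varrho.\tag{5}$$
For distinct compactly supported probabilities $\eta,\eta'$ of finite logarithmic energy, the integral of $\log|x-y|$ against $(\eta-\eta')\otimes(\eta-\eta')$ is strictly negative (Saff and Totik, 1997, Lemma I.1.8).

**Orthogonal polynomials.** Let $F_0$ be a probability supported on an interval $E\subset I$, with $F_0\ge c\mathscr L$ on $E$. Let $q_j$ be its orthonormal polynomials, with leading coefficients $1/d_j$. Their zeros lie in $E$. The Christoffel function is
$$\lambda_k(x)=\Big(\sum_{j<k}q_j(x)^2\Big)^{-1}=\min\{F_0(P^2):\deg P<k,\ P(x)=1\}.$$
For $\deg P\le l$, the inequalities of Chebyshev, Markov and Nikolskii give, respectively,
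$$|P|\le e^{lg}\sup_E|P|,\qquad \sup_E|P'|\le Cl^2\sup_E|P|,\qquad \sup_E|P|\le C(l+1)F_0(P^2)^{1/2};$$
see Borwein and Erdélyi (1995). Together with comparison to the Chebyshev and Legendre polynomials, they yield, on $I$ and for $k\ge2$,
$$c\varrho^j\le d_j\le C\varrho^j,\qquad ce^{2kg}\le\lambda_k^{-1}\le Ck^2e^{2kg},\qquad \max_{j<2k}\big(|q_j\lambda_k|+|(q_j\lambda_k)'|\big)\le k^C.\tag{6}$$

**Moments and Gaussian quadrature.** The moment vector and the Gram matrix of a signed measure $\zeta$ are
$$\xi^k(\zeta)=(\zeta(q_j))_{0\le j<2k},\qquad G_k(\zeta)=(\zeta(q_jq_l))_{0\le j,l<k}.$$
Thus $\xi^k(F_0)=\mathbf e=(1,0,\dots,0)$ and $G_k(F_0)=1$. For $\xi\in\mathbb R^{2k}$, the measure $F_0^\xi=(\sum_j\xi_jq_j)F_0$ has moment vector $\xi$, and its $F_0$-density is bounded by $Ck^2|\xi|$. Hence
$$|\zeta(P)|\le Ck^2\,|\xi^k(\zeta)|\,F_0(|P|)\qquad\text{if }\deg P<2k.\tag{7}$$
If $\zeta$ is a positive measure on $I$ with infinite support, exactly one positive measure with $k$ atoms has moment vector $\xi^k(\zeta)$. This is the Gaussian quadrature of $\zeta$, and its atoms lie in $I$ (Szegő, 1975, Chapter III).

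## 3. The posterior limit of the parent distribution

### 3.1 Boosted HDP mixtures

Let $\theta,\theta^*>0$ and $\alpha\in[0,1)$. Let $F^*$ be a probability on $I$ with a continuous, strictly positive density $f^*$. The model for the samples $\boldsymbol X=(\boldsymbol X_1,\dots,\boldsymbol X_m)$ is
$$\boldsymbol X_i\mid F_1,\dots,F_m\overset{\rm ind}{\sim}p_{F_i}^{\,n_i},\qquad F_i\mid\tilde F\overset{\rm iid}{\sim}\mathrm{DP}(\theta,\tilde F),\qquad\tilde F\sim\mathrm{PY}(\alpha,\theta^*,F^*).\tag{8}$$
This is the bHDP mixture of Catalano et al. (2022) on the line with unit variance, and $\alpha=0$ gives the HDP. We denote the prior by $\Pi$.

Under the truth the groups are independent, and group $i$ is an iid sample from $p_{F_{0,i}}$ for a fixed probability $F_{0,i}$ on $I$. Put
$$n_\times=n_1\cdots n_m,\qquad L=\log n_\times,\qquad K=\frac{L}{2\log L}.$$
Throughout, $n_\times\to\infty$ and $\log n_i/L\to\kappa_i>0$ for each $i$. The sample sizes may thus be arbitrary positive powers of one another.

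**Definition 1** *A probability $F_0$ is* spread over *a nondegenerate compact interval $E$ if $F_0(E)=1$ and $F_0\ge c\mathscr L$ on $E$ for some $c>0$.*

No smoothness is required, and $F_0$ may have atoms.

### 3.2 The tilted arcsine law

Let $E_1,\dots,E_m\subset I$ be disjoint nondegenerate compact intervals, with arcsine laws $\mu_i$ and Green functions $g_i$. Define
$$\bar\mu=\sum_{i=1}^m\kappa_i\mu_i,\qquad h=2\theta\sum_{i=1}^m\kappa_ig_i.$$

**Lemma 2** *There is exactly one $u>-\min_Ih$ such that*
$$\nu(dy)=(1-\alpha)\,\frac{\bar\mu(dy)}{u+h(y)}+\alpha\,\frac{(u+h(y))^{\alpha-1}F^*(dy)}{F^*((u+h)^\alpha)}\tag{9}$$
*is a probability.*

### 3.3 Main results

**Theorem 3** *Suppose that $F_{0,i}$ is spread over $E_i$ for $i=1,\dots,m$, and that these intervals are disjoint. For every weak neighborhood $\mathcal U$ of $\nu$ there is $c>0$ such that, with probability tending to one,*
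$$\Pi(\tilde F\notin\mathcal U\mid\boldsymbol X)\le e^{-cK}.$$

When $m=1$ and $\alpha=0$, the function $h$ vanishes on $E_1$, so $u=1$ and $\nu=\mu_1$. For instance, let $F_{0,1}=0.99\,\delta_0+0.01\,\mathrm{Unif}[-1,1]$, which has variance $1/300$. The posterior becomes certain that the parent is close to the U-shaped arcsine law on $[-1,1]$, which has variance $1/2$.

Boosting changes the limit. If $m=1$ and $E_1=I$, then $\nu=(1-\alpha)\mu_1+\alpha F^*$. This is the limit that James (2008) obtains for direct observations, except that the arcsine law has taken the place of the truth. In general, the HDP parent abandons every region outside the supports. The boosted parent keeps a positive density on all of $I$, damped according to the Green functions.

Groups are weighted by the logarithms of their sizes. If $m=2$ and $n_2=n_1^2$, the second group holds almost all the data, but $(\kappa_1,\kappa_2)=(1/3,2/3)$. Since $K$ grows very slowly, Theorem 3 describes where the posterior is heading and should not be used as a finite sample approximation.

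The next result describes what further groups inherit, and shows that much smaller groups cannot alter the limit.

**Corollary 4** *Assume the conditions of Theorem 3.*

*(i) Add to (8) a group with a fixed, possibly empty, data set. The posterior of its mixing distribution converges weakly, in probability, to the posterior that those data would give under the prior $\mathrm{DP}(\theta,\nu)$.*

*(ii) Add finitely many groups with arbitrary true mixing distributions on $I$ and sample sizes at most $N$, where $(\log N)^2=o(K)$. The conclusion of Theorem 3 holds for the posterior given all the data, with the same $\nu$.*

At the other extreme from Definition 1 are finite mixtures, for which we allow any pattern of sharing. Define the popularity of a point $z$ as
$$\tau(z)=\sum_{i:\,F_{0,i}\{z\}>0}\kappa_i.$$

**Theorem 5** *Suppose that every $F_{0,i}$ has finite support, and let $\mathcal Z$ be the set of maximizers of $\tau$. For every neighborhood $O$ of $\mathcal Z$ and every $\epsilon>0$ there is $c>0$ such that, with probability tending to one,*
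$$\Pi(\tilde F(O)<1-\epsilon\mid\boldsymbol X)\le n_\times^{-c}.$$

If some atoms are common to all groups, they form $\mathcal Z$. Suppose, for example, that each of two groups puts weight $0.99$ on an atom of its own and $0.01$ on a common atom. A third group is then predicted to consist entirely of the common component.

## 4. The hierarchical prior in moment coordinates

This section concerns the prior only, under the assumptions of Theorem 3. Fix integers $k_i\sim\kappa_iK$, and put $\boldsymbol k=(k_1,\dots,k_m)$ and $k_+=\sum_ik_i$. Fix also a sequence $s$ with
$$\log K\ll\log(1/s)\ll K.$$
For group $i$, the polynomials, moment vectors and Gram matrices are those associated with $F_{0,i}$, and $\lambda_{(i)}$ denotes its Christoffel function of order $k_i$. We drop the index $i$ when only one group is involved.

A *skeleton* is a measure $S=\sum_{j=1}^kW_j\delta_{x_j}$ with nodes $x_1<\dots<x_k$ in $I$ and positive weights.

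**Lemma 6** *Let $S$ be a skeleton with $s\le G_k(S)\le1/s$. Then:*

*(a) $s\le W_j/\lambda_k(x_j)\le1/s$ for every $j$;*

*(b) every skeleton $S'$, with nodes $x'$, satisfies $|x-x'|\le K^Cs^{-1}|\xi^k(S)-\xi^k(S')|$;*

*(c) $k^{-1}\sum_j\delta_{x_j}\to\mu$ weakly, uniformly over such $S$.*

It is convenient to remove the normalization. Put $\gamma_i=T_iF_i$, where the $T_i$ are iid $\mathrm{Gamma}(\theta)$ and independent of everything else. A *selection* $\boldsymbol S=(S_1,\dots,S_m)$ consists of restrictions $S_i$ of $\gamma_i$ to $k_i$ of its atoms, no location being used by two groups. It gives a decomposition
$$\gamma_i=S_i+\lambda_{(i)}R_i.$$
We call the selection *admissible* if, for every $i$, we have $s\le G_{k_i}(S_i)\le1/s$ and $R_i$ gives total mass at most $s^2$ to the nodes of the other skeletons. The second condition is needed because all groups share their atoms, so that moving a node of one skeleton changes the moments of every group.

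We now separate the skeletons from the remaining randomness. Take $(v,Q)$ as in (3) with $N=k_+$, and index the nodes and their weights as $x_{ij},v_{ij}$, $j\le k_i$. For each $i$, attach an independent gamma variable to every atom of $\tilde F^x$ other than $x_{i1},\dots,x_{ik_i}$, with shape $\theta$ times the weight of the atom. Let $R_i^x$ be the measure with these masses. The collection $\omega$ of $v$, $Q$ and the gamma variables has a law that does not involve $x$.

Given $\omega$, nodes and weights $(x,W)$ determine the configuration
$$\tilde F=\tilde F^x,\qquad\gamma_i=S_i+\lambda_{(i)}R_i^x,\qquad\boldsymbol\xi^{\boldsymbol k}=(\xi^{k_i}(\gamma_i))_{i=1}^m.$$
Coincidences among the nodes and the atoms of $Q$ form a Lebesgue null set of values $(x,W)$, with a null image in moment space, and are ignored.

**Lemma 7** *For fixed $\omega$, the map $(x,W)\mapsto\boldsymbol\xi^{\boldsymbol k}$ is injective on admissible configurations. For every nonnegative measurable $\Phi(\tilde F,\boldsymbol\gamma,\boldsymbol S)$ that vanishes off admissible selections,*
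$$\mathbb E\sum_{\boldsymbol S}\Phi=Z_{\boldsymbol k}\,e^{o(K)}\;\mathbb E_\omega\int\Phi\;e^{-K\tilde F^x(h)}\prod_{i=1}^m\frac{e^{R_i(I)-\gamma_i(I)}}{\det G_{k_i}(S_i)^2}\;d\boldsymbol\xi.\tag{10}$$
*The integral is over the image of that map, and $o(K)$ is uniform in $\Phi$. The constant $Z_{\boldsymbol k}>0$ does not depend on $s$, and $\log Z_{\boldsymbol k}$ changes by $O(\log K)$ when one $k_i$ changes by one.*

Formula (10) explains the form of the answer. Fixing the moments acts on the parent like observing $k_+$ distinct values with empirical distribution $\bar\mu$, and then tilting by $e^{-K\tilde F(h)}$. The next lemma identifies the effect of this tilt. It has to be uniform in the nodes, because at fixed $\boldsymbol\xi$ these depend on $\omega$.

**Lemma 8** *Let $\mathcal X$ be the closure of the set of node arrays of admissible configurations. There is a constant $\Lambda$, not depending on the sequences $\boldsymbol k$ and $s$, such that for every open neighborhood $\mathcal U$ of $\nu$ and some $c>0$,*
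$$\mathbb E\inf_{x\in\mathcal X}e^{-K\tilde F^x(h)}\ge e^{-\Lambda K-o(K)},\qquad\mathbb E\sup_{x\in\mathcal X}e^{-K\tilde F^x(h)}\mathbb 1\{\tilde F^x\notin\mathcal U\}\le e^{-(\Lambda+c)K}.$$

## 5. Derivation of the posterior limit

Let $\ell_i(F)=\sum_{j\le n_i}\log(p_F/p_{F_{0,i}})(X_{i,j})$. This is a continuous concave function of $F$. We first localize the posterior.

**Lemma 9** *For arbitrary $F_{0,i}$ on $I$ there is $C_0$ such that the following hold with probability tending to one.*

*(a) For every $i$ and all probabilities $F,F'$ on $I$,*
$$|\ell_i(F)-\ell_i(F')|\le K\sqrt{n_i}\,\|F-F'\|_*\big(1+\sqrt{n_i}\,\|F-F_{0,i}\|_*+\sqrt{n_i}\,\|F'-F_{0,i}\|_*\big).$$

*(b) $\int\exp\{\sum_i\ell_i(F_i)\}\,d\Pi\ge e^{-CL^2}$.*

*(c) $\Pi(\mathcal G^c\mid\boldsymbol X)\le e^{-L}$. Here $\mathcal G$ is the event that each $F_i$ has mass at most $e^{-L^2}$ outside its $\lfloor L^3\rfloor$ largest atoms and belongs to*
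$$\mathcal H_i=\{F:\|F-F_{0,i}\|\le e^{C_0\sqrt K}n_i^{-1/2}\}.$$

Return to the assumptions of Theorem 3. For group $i$ put $\sigma_j=\sqrt{j!}\,\varrho_i^{-j}$, and let $K_i$ be the least $k$ with $\sigma_{2k}\ge\sqrt{n_i}$. By Stirling's formula, $K_i\sim\kappa_iK$. For a constant $M$, set
$$w=\Big\lceil\frac{M\sqrt K}{\log K}\Big\rceil,\qquad k_i=K_i-2w,\qquad k_i'=K_i+3w,\qquad\delta=e^{-\sqrt K},\qquad t=e^{-5M\sqrt K}.$$
The data determine the moments of order below $2k_i+2w$, and they are blind to those of order $2k_i'$ and above, in the following sense.

**Lemma 10** *Let $M$ be large enough and suppose that Lemma 9(a) holds. For every $F\in\mathcal H_i$:*

*(a) $|\xi^{k_i+w}(F)-\mathbf e|\le\delta$;*

*(b) $\ell_i$ oscillates by at most $1/t$ on the* fiber *of $F$, the set of probabilities on $I$ with moment vector $\xi^{k_i}(F)$;*

*(c) if $F',F''$ in this fiber have the same $\xi^{k_i'}$, then $|\ell_i(F')-\ell_i(F'')|\le1$.*

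Fix such an $M$. We bound the prior density of the moments from above at order $\boldsymbol k$ and from below at order $\boldsymbol k'$. Let $\mathcal G'$ be the intersection of $\mathcal G$ with $\{|T_i-1|\le\delta\text{ for all }i\}$.

**Proposition 11** *For every open neighborhood $\mathcal U$ of $\nu$ there is $c>0$ such that, for all Borel sets $\mathcal A$,*
$$\Pi\big(\mathcal G',\ \tilde F\notin\mathcal U,\ \boldsymbol\xi^{\boldsymbol k}\in\mathcal A\big)\le Z_{\boldsymbol k}\,e^{-(\Lambda+c)K}\mathscr L(\mathcal A).$$

Let $\mathcal B_i$ be the compact set of vectors $(1-t)\xi^{k_i'}(\gamma)+t\eta$, where $\gamma$ is a positive measure on $I$ with $|\xi^{k_i}(\gamma)-\mathbf e|\le2\delta$, and $\eta\in\mathbb R^{2k_i'}$ satisfies $|\eta-\mathbf e|\le2\delta$.

**Proposition 12** *Uniformly over Borel sets $\mathcal A\subset\prod_i\mathcal B_i$,*
$$\Pi\big(\boldsymbol\xi^{\boldsymbol k'}\in\mathcal A\big)\ge Z_{\boldsymbol k}\,e^{-\Lambda K-o(K)}\mathscr L(\mathcal A).$$

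**Proof of Theorem 3** We may take $\mathcal U$ open, and we work on the event of Lemma 9. Extend $\ell_i$ to positive measures by normalizing them. Let
$$\mathcal C_i=\{\xi^{k_i}(TF):F\in\mathcal H_i,\ |T-1|\le\delta\}.$$
Let $\overline\ell_i(\xi)$ be the maximum of $\ell_i$ over positive measures with $\xi^{k_i}=\xi$. Let $\underline\ell_i(\xi')$ be its minimum over those with $\xi^{k_i'}=\xi'$. By compactness both are attained and semicontinuous.

The $T_i$ are independent of the other variables and do not enter the likelihood. Replacing $\mathcal G$ by $\mathcal G'$ therefore changes integrals of the likelihood by a factor $e^{o(K)}$. The two propositions give
$$\int_{\mathcal G\cap\{\tilde F\notin\mathcal U\}}e^{\sum_i\ell_i}\,d\Pi\le Z_{\boldsymbol k}\,e^{-(\Lambda+c)K+o(K)}\prod_i\int_{\mathcal C_i}e^{\overline\ell_i(\xi)}d\xi,\tag{11}$$
$$\int e^{\sum_i\ell_i}\,d\Pi\ge Z_{\boldsymbol k}\,e^{-\Lambda K-o(K)}\prod_i\int_{\mathcal B_i}e^{\underline\ell_i(\xi')}d\xi'.\tag{12}$$

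Fix $\xi\in\mathcal C_i$, so that $|\xi-\mathbf e|\le2\delta$, and let $\hat\gamma$ attain $\overline\ell_i(\xi)$. Complete $\xi$ to a vector $\eta\in\mathbb R^{2k_i'}$ by appending any $10w$ coordinates in $[-\delta,\delta]$. Then $F_{0,i}^\eta$ is a positive measure with $\xi^{k_i}(F_{0,i}^\eta)=\xi$. Concavity and Lemma 10(b) imply
$$\ell_i\big((1-t)\hat\gamma+tF_{0,i}^\eta\big)\ge\overline\ell_i(\xi)-1.$$
By Lemma 10(c), the section of $\mathcal B_i$ above $\xi$ thus contains a cube of side $2t\delta$ on which $\underline\ell_i\ge\overline\ell_i(\xi)-2$. Its volume is
$$(2t\delta)^{10w}=e^{-O(K/\log K)}.$$
By Fubini's theorem, the product in (12) is at least $e^{-o(K)}$ times the product in (11). Dividing and using Lemma 9(c), we obtain $\Pi(\tilde F\notin\mathcal U\mid\boldsymbol X)\le e^{-cK+o(K)}+e^{-L}$. ∎

## 6. Future developments

Theorem 3 does not cover overlapping intervals when the groups have comparable logarithmic sizes. Two groups could then use the same quadrature nodes, and the skeletons could no longer be chosen disjoint. This leads to simultaneous quadrature, and we do not expect (9) to hold in general. An unknown kernel variance is also left open, since it makes the moments determined by the data depend on a further parameter. In higher dimensions the pluripotential equilibrium measure is a natural candidate to replace the arcsine law, but there is no Gaussian quadrature to serve as a coordinate system.

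On the modeling side, both theorems reflect the weak dependence of the parent on the weights within groups. It would be useful to know which hierarchical priors have a parent that retains those weights in the limit.

## 7. Proofs

### 7.1 Proof of Lemma 2

For positive continuous $f$, put
$$\Psi(f)=(1-\alpha)\bar\mu(\log f)+\log F^*(f^\alpha).\tag{13}$$
The total mass of (9) is the derivative of the strictly concave function $u\mapsto\Psi(u+h)$. It is therefore continuous and strictly decreasing. It is at most $1/(u+\min h)$, so it vanishes as $u\to\infty$.

Each $g_i$ is concave on either side of $E_i$ and increases away from it. Hence $h$ attains its minimum on some $E_i$. On that interval $h$ is Lipschitz and $\mu_i$ has a density bounded below, so $\mu_i(1/(h-\min h))=\infty$. By monotone convergence, the total mass diverges as $u\downarrow-\min h$. ∎

### 7.2 Proof of Lemma 6

Let $U$ be the square matrix with entries $U_{jl}=\sqrt{W_j}\,q_l(x_j)$, so that $G_k(S)=U^\top U$. The matrix $UU^\top$ has the same eigenvalues, and its diagonal entries are $W_j/\lambda_k(x_j)$. This proves (a).

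The nodes are the successive min–max values of the quotient $S(yP^2)/S(P^2)$ over polynomials of degree below $k$. Let $r\in I$ be the corresponding quotient for $S'$. The two quotients differ by $(S-S')((y-r)P^2)/S(P^2)$. Now (7) and $S(P^2)\ge sF_0(P^2)$ give (b).

With $\Delta(x)=\prod_{j<l}(x_l-x_j)$ we have
$$\det G_k(S)=\Delta(x)^2\prod_{j=1}^kW_j\Big/\prod_{j<k}d_j^2.\tag{14}$$
This is at least $s^k$. By (a) and (6),
$$\frac1{k^2}\sum_{j\ne l}\log|x_j-x_l|-\frac2k\sum_jg(x_j)\ge\log\varrho-o(1).$$
Let $\eta$ be a weak limit point of the empirical distributions of the nodes, along any sequence of such skeletons. Truncating the logarithm from below and passing to the limit gives
$$\iint\log|x-y|\,\eta(dx)\eta(dy)-2\eta(g)\ge\log\varrho.$$
Thus $\eta$ has finite energy, and by (5) the integral of $\log|x-y|$ against $(\eta-\mu)\otimes(\eta-\mu)$ is nonnegative. Hence $\eta=\mu$, which proves (c). ∎

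### 7.3 Proof of Lemma 7

Given $\tilde F$, the mass $W$ that $\gamma_i$ puts on an atom $x$ of weight $v$ has density
$$\frac{W^{\theta v-1}e^{-W}}{\Gamma(\theta v)}=\theta v\cdot\frac{e^{-W}\lambda_{(i)}(x)^{\theta v}}{W}\cdot\frac{(W/\lambda_{(i)}(x))^{\theta v}}{\Gamma(1+\theta v)}.$$
Use this expression for the atoms of $S_i$, and apply (2) to the rest of $\gamma_i$. The factors $v$ turn the sum over selections into an expectation over $k_+$ draws from $\tilde F$, restricted to be distinct and increasing within each group. By (3),
$$\mathbb E\sum_{\boldsymbol S}\Phi=\theta^{k_+}V_{k_+}\,\mathbb E_\omega\int\Phi\,D\,\frac{dx\,dW}{\prod_{i,j}W_{ij}},$$
where
$$D=\prod_i\bigg\{e^{\theta\tilde F^x(\log\lambda_{(i)})+R_i(I)-\gamma_i(I)}\prod_j\frac{f^*(x_{ij})\,(W_{ij}/\lambda_{(i)}(x_{ij}))^{\theta v_{ij}}}{\Gamma(1+\theta v_{ij})}\bigg\}.$$

We estimate $D$ uniformly over admissible configurations. By (6), $\theta\sum_i\log\lambda_{(i)}=-Kh+o(K)$ on $I$. By Lemma 6(c), $\sum_j\log f^*(x_{ij})=k_i\mu_i(\log f^*)+o(K)$. Since $\sum v_{ij}\le1$, the product of the gamma functions is bounded above and below. For the same reason, Lemma 6(a) places the product of the remaining powers between $s^\theta$ and $s^{-\theta}$.

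It remains to change variables. The map $(x,W)\mapsto(\sum_jW_jx_j^l)_{l<2k}$ has the confluent Vandermonde Jacobian $\Delta(x)^4\prod_jW_j$. Passing from monomials to the $q_l$ and using (14), we get
$$\frac{dx\,dW}{\prod_jW_j}=\beta_k\,\frac{d\xi^k(S)}{\det G_k(S)^2},\qquad\beta_k=\frac{\prod_{j<2k}d_j}{\prod_{j<k}d_j^4}.\tag{15}$$

The actual moment vector is $\xi^{k_i}(S_i)+\xi^{k_i}(\lambda_{(i)}R_i^x)$. For fixed $\omega$, the second term depends only on the nodes of the other skeletons. By (6) and admissibility, it is smooth and $K^Cs^2$-Lipschitz in $x$. If two admissible configurations have the same $\boldsymbol\xi^{\boldsymbol k}$, Lemma 6(b) gives $|x-x'|\le K^Cs|x-x'|$. Hence $x=x'$, and then $W=W'$.

The same two Lipschitz bounds show that the second term multiplies the Jacobian by $\det(1+B)$, where $B$ is a $k_+\times k_+$ matrix of operator norm at most $K^Cs$. This factor is $1+o(1)$. We have proved (10) with
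$$Z_{\boldsymbol k}=\theta^{k_+}V_{k_+}\prod_i\beta_{i,k_i}\,e^{k_i\mu_i(\log f^*)}.$$
Finally, $c/N\le V_{N+1}/V_N\le1$, and $\beta_{k+1}/\beta_k=d_{2k}d_{2k+1}/d_k^4$ is bounded above and below by (6). ∎

### 7.4 Proof of Lemma 8

We first replace the nodes by a deterministic array. By Lemma 6(c), there is a sequence $\epsilon_K\to0$ with the following property. For all $x\in\mathcal X$ and $\epsilon_K\le j/k_i\le1-\epsilon_K$, the node $x_{ij}$ is within $\epsilon_K$ of the $j/k_i$ quantile of $\mu_i$. Let $z_{ij}$ be that quantile for these indices. For the others put $z_{ij}=y_0$, a minimizer of $h$.

The empirical distribution of $z$ tends to $\bar\mu$. Uniformly over $x\in\mathcal X$,
$$\tilde F^x(h)\ge\tilde F^z(h)-o(1),\tag{16}$$
and the Wasserstein-1 distance between $\tilde F^x$ and $\tilde F^z$ is at most $\epsilon_K+2A\tilde F^z\{y_0\}$. Since $\nu\{y_0\}=0$, every neighborhood $\mathcal U$ of $\nu$ contains a neighborhood $\mathcal U'$ such that
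$$\tilde F^z\in\mathcal U'\quad\Longrightarrow\quad\tilde F^x\in\mathcal U\ \text{ for all }x\in\mathcal X.\tag{17}$$

Put $N=\theta^*+k_+\sim K$. By (4) and (13), every positive continuous $f$ satisfies
$$\mathbb E\,\tilde F^z(f)^{-N}=e^{-K\Psi(f)+o(K)}.$$
Now take $f=u+h$. Then $\nu(f)=1$, and $\Psi(f+r\chi)=\Psi(f)+r\nu(\chi)+O(r^2)$ for continuous $\chi$. Let $\mathbb P^f$ be the probability with density proportional to $\tilde F^z(f)^{-N}$. For $\epsilon>0$ and small $r>0$, Markov's inequality gives
$$\mathbb P^f\Big(\frac{\tilde F^z(\chi)}{\tilde F^z(f)}\le\nu(\chi)-\epsilon\Big)\le\big(1+r\nu(\chi)-r\epsilon\big)^N\,\frac{\mathbb E\,\tilde F^z(f+r\chi)^{-N}}{\mathbb E\,\tilde F^z(f)^{-N}}=e^{-K\{r\epsilon+O(r^2)+o(1)\}}.$$
Apply this to $\pm1$ and to finitely many functions $\pm\chi$. It follows that $\mathbb P^f(\tilde F^z\notin\mathcal U')\le e^{-cK}$ for every neighborhood $\mathcal U'$ of $\nu$, with $c$ depending on $\mathcal U'$.

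Set $\Lambda=\Psi(f)+1-u$. The inequality $\log y\le y-1$ gives
$$e^{-K\tilde F^z(h)}\le e^{K(u-1)+o(K)}\,\tilde F^z(f)^{-N}.$$
Together with (16) and (17), this proves the upper bound.

For the lower bound take $\mathcal U=\{P:|P(f)-1|<\epsilon\}$. On the event $\tilde F^z\in\mathcal U'$, every $x\in\mathcal X$ satisfies
$$e^{-K\tilde F^x(h)}\ge e^{K(u-1-\epsilon)}(1-\epsilon)^N\,\tilde F^z(f)^{-N}.$$
This event has $\mathbb P^f$-probability tending to one. Take expectations and let $\epsilon\downarrow0$. ∎

### 7.5 Proof of Lemma 9

(a) Write $p,p',p_0$ for the three mixture densities and $n=n_i$. We have
$$\log\frac p{p'}\le\frac{p-p'}{p_0}+\frac{(p-p')(p_0-p')}{p_0p'}.$$
Expand in Hermite polynomials, sum over the sample and apply the Cauchy–Schwarz inequality. This gives
$$\ell_i(F)-\ell_i(F')\le\sqrt{nY_1}\,\|F-F'\|_*+nY_2\,\|F-F'\|_*\|F'-F_{0,i}\|_*,$$
where
$$Y_1=\frac1n\sum_{j\ge1}e^{-(6A+2)\sqrt j}\Big(\sum_{l\le n}\frac{H_j\phi}{p_0}(X_{i,l})\Big)^2,\qquad Y_2=\frac Cn\sum_{l\le n}e^{2A|X_{i,l}|}\sum_{j\ge1}e^{-(6A+2)\sqrt j}H_j(X_{i,l})^2.$$
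The summands inside the square are centered. Moreover,
$$\int H_j(x)^2e^{rx}\phi(x)\,dx=e^{r^2/2}\sum_l\binom jl\frac{r^{2l}}{l!}.$$
By (1), with $|r|\le3A$, both $\mathbb EY_1$ and $\mathbb EY_2$ are bounded. Markov's inequality and symmetry in $F,F'$ prove (a).

(b) Let $J=\lceil10K\rceil$, so that $J!=n_\times^{5+o(1)}$. If $\zeta$ is a difference of two probabilities on $I$, then $|b_j(\zeta)|\le2A^j/\sqrt{j!}$. Hence
$$\sum_{j>J}(j+1)e^{(6A+2)\sqrt j}\,b_j(\zeta)^2\le n_\times^{-4},\qquad\|\zeta\|_*\le e^{C\sqrt K}\|\zeta\|+n_\times^{-2}.\tag{18}$$
By Carathéodory's theorem, $F_{0,i}$ shares its first $J$ moments with a probability on $J+1$ points of $I$. Require the first $J+1$ stick-breaking fractions and locations of each $F_i$ to be within $n_\times^{-3}$ of those of this probability.

The fractions are independent $\mathrm{Beta}(1,\theta)$ variables. The locations are all distinct with probability $V_{m(J+1)}\ge e^{-CL}$, and are then iid from $F^*$. So the requirement has prior probability at least $e^{-CL^2}$. It implies $\|F_i-F_{0,i}\|_*\le1/n_\times$, and therefore $|\ell_i(F_i)|\le1$ by (a).

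(c) The mass left after $\lfloor L^3\rfloor$ sticks has mean at most $e^{-cL^3}$. So the condition on the largest atoms fails with prior probability at most $e^{L^2-cL^3}$. The integral of the likelihood ratio over a set has expectation equal to the prior probability of that set. By (b) and Markov's inequality, the failure has posterior probability at most $e^{-2L}$, with probability tending to one.

Next consider the set of $F$ with $d_H(p_F,p_0)>L^2/\sqrt{n_i}$. By (18), it has an $n_\times^{-3/2}$-net for $\|\cdot\|_*$ consisting of at most $e^{CL^2}$ of its points. By (a), $\ell_i$ changes by at most one between a point and its nearest net point. At a net point, Markov's inequality for $e^{\ell_i/2}$ shows that $\ell_i>-L^4/2$ has probability at most $e^{-L^4/4}$. Thus $\ell_i\le1-L^4/2$ on the whole set, with probability tending to one. Since $\int\exp(\sum_{l\ne i}\ell_l)\,d\Pi$ has expectation one, (b) bounds the posterior probability of this set by $e^{-2L}$ as well.

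Finally, let $\zeta=F-F_{0,i}\neq0$ and $f=p_\zeta/\phi$. Jensen's inequality for the density $f^2\phi/\|\zeta\|^2$ gives
$$4d_H^2(p_F,p_0)\ge\int f^2e^{-A|x|}\phi\ge\|\zeta\|^2\exp\Big\{-\frac A{\|\zeta\|}\Big(\int x^2f^2\phi\Big)^{1/2}\Big\}.$$
The recurrence $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ and (18) imply
$$\int x^2f^2\phi\le4(J+1)\|\zeta\|^2+4n_\times^{-4}.$$
Hence either $\|\zeta\|\le n_\times^{-2}$ or $\|\zeta\|\le e^{C\sqrt K}d_H(p_F,p_0)$. The Hellinger ball of radius $L^2/\sqrt{n_i}$ is therefore contained in $\mathcal H_i$ for a suitable $C_0$. ∎

### 7.6 Proof of Lemma 10

The constants in this proof do not depend on $M$. For a fixed integer $r$, the definitions of $K_i$ and $w$ give
$$\sigma_{2(K_i+rw)}=\sqrt{n_i}\,\exp\{(rM+o(1))\sqrt K\}.\tag{19}$$
The monic polynomial $d_jq_j$ has its zeros in $I$, so its coefficient of $y^{j-l}$ is at most $\binom jlA^l$ in modulus. The Cauchy–Schwarz inequality, (1) and (6) yield
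$$|\zeta(q_j)|\le Ce^{A\sqrt j}\sigma_j\|\zeta\|.$$
Take $\zeta=F-F_0$ and $j<2(k+w)=2(K_i-w)$. By (19), the bound is at most $e^{(C-M)\sqrt K}$. This proves (a) for large $M$; the data play no role in this part.

Let $l\in\{k,k'\}$, and let $F',F''$ in the fiber have the same $\xi^l$. The polynomial $P=d_{k-1}q_{k-1}\,y^{l-k+1}$ is monic of degree $l$, with zeros in $I$. By (a) and (7), both measures integrate $q_{k-1}^2$ to at most $2$. Hence
$$(F'+F'')(P^2)\le C^w\varrho^{2l}\le e^{\sqrt K}\varrho^{2l}.$$
Divide $y^{2l+r}$ by $P^2$. The remainder has degree below $2l$, so it is annihilated by $F'-F''$. The quotient is a divided difference of order $2l$ of the monomial, so it is bounded on $I$ by $\binom{2l+r}{r}A^r$. By Vandermonde's convolution and (1),
$$\sum_{r\ge0}\binom{2l+r}{r}^2\frac{A^{2r}}{(2l+r)!}=\frac{e^{A^2}}{(2l)!}\sum_j\binom{2l}j\frac{A^{2j}}{j!}\le\frac{e^{C\sqrt K}}{(2l)!}.$$
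Therefore $\|F'-F''\|\le e^{C\sqrt K}/\sigma_{2l}$.

Use this first with $l=k$ and $F''=F$. By (18) and (19), $\sqrt{n_i}\|F'-F_0\|_*\le e^{(2M+C)\sqrt K}$ throughout the fiber. With $l=k'$ it gives $\sqrt{n_i}\|F'-F''\|_*\le e^{(C-3M)\sqrt K}$. Lemma 9(a) then bounds the oscillation in (b) by $e^{(4M+C)\sqrt K}$ and the difference in (c) by $e^{(C-M)\sqrt K}$. Both claims follow for large $M$. ∎

### 7.7 Proof of Proposition 11

Take $s=e^{-K^{1/4}}$. We show that every realization in $\mathcal G'$ has an admissible selection with a well controlled Gram determinant. We use a subset of maximal volume (Goreinov and Tyrtyshnikov, 2001) and the entropy of a determinantal measure (Lyons, 2003).

Fix disjoint open neighborhoods $O_i$ of the $E_i$, and consider one group. On $\mathcal G'$, Lemma 10(a) and (7) show that $G_{k+w}(\gamma)$ is within $CK^2\delta$ of the identity. Let $\psi$ be the affine map of $E$ onto $[-1,1]$, so that $|\psi|\ge e^c$ off $O$. For $j<k$,
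$$\gamma(q_j^2\mathbb 1_{O^c})\le e^{-2cw}\gamma(q_j^2\psi^{2w})\le2e^{-2cw}.$$
Let $\gamma'$ be the restriction of $\gamma$ to those of its $\lfloor L^3\rfloor$ largest atoms that lie in $O$. By (6),
$$\operatorname{tr}G_k(\gamma-\gamma')=(\gamma-\gamma')(\lambda_k^{-1})\le2ke^{-2cw}+e^{CK-L^2}\le s^2.\tag{20}$$
Thus $G_k(\gamma')$ is within $K^{-2}$ of the identity, and $\det G_k(\gamma')\ge1/2$.

Let $S$ maximize $\det G_k(S)$ among the restrictions of $\gamma'$ to $k$ atoms, and write $\boldsymbol q=(q_0,\dots,q_{k-1})^\top$. By Cramer's rule and maximality, each vector $\sqrt{\gamma'\{y\}}\,\boldsymbol q(y)$ is a combination of the vectors $\sqrt{W_j}\,\boldsymbol q(x_j)$ with coefficients in $[-1,1]$. Hence
$$G_k(S)\le G_k(\gamma')\le kL^3G_k(S).$$
The skeletons chosen in this way lie in the disjoint sets $O_i$. By the last display and (20), they form an admissible selection.

We need a sharper bound on the determinant. By the Cauchy–Binet formula,
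$$\mathsf P(S')=\frac{\det G_k(S')}{\det G_k(\gamma')}$$
is a probability on the $k$-subsets of the atoms of $\gamma'$. By the matrix determinant lemma, it includes an atom $y$ with probability
$$r_y=\gamma\{y\}\,\boldsymbol q(y)^\top G_k(\gamma')^{-1}\boldsymbol q(y).$$
For $y\notin S$ this gives $r_y\le2R\{y\}$. Also, $G_k(\gamma)\le2$ implies that every atom of $R$ has mass at most $2$.

Since $S$ is a mode of $\mathsf P$, the quantity $-\log\mathsf P(S)$ is at most the entropy of $\mathsf P$. By subadditivity, this is at most $\sum_y\mathsf H(r_y)$, where $\mathsf H$ is the binary entropy. For $\epsilon\in(0,1)$,
$$\mathsf H(1-r)=\mathsf H(r)\le r\log(e/r)\le\min\{2\sqrt r,\ \epsilon+r\log(1/\epsilon)\}.$$
Since $\sum_yr_y=k$, we have $\sum_{y\in S}(1-r_y)=\sum_{y\notin S}r_y$. Therefore
$$-\log\mathsf P(S)\le\epsilon k+\big(2+\log(1/\epsilon)\big)\sum_{y\notin S}\sqrt{r_y},$$
and so
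$$\frac{e^{R(I)}}{\det G_k(S)^2}\le4e^{2\epsilon k}\exp\Big\{C_\epsilon\sum_y\min\big(1,\sqrt{R\{y\}}\big)\Big\}.\tag{21}$$

The right side of (21) depends on $\omega$ only. If $Y\sim\mathrm{Gamma}(a)$, then $\mathbb E\sqrt Y=a\,\Gamma(a+\tfrac12)/\Gamma(a+1)\le\sqrt\pi\,a$. Consequently
$$\mathbb E\exp\{C_\epsilon\min(1,\sqrt Y)\}\le1+C_\epsilon'a.$$
The shapes of the masses of $R$ sum to at most $\theta$. Given $(v,Q)$, the right side of (21) thus has expectation at most $4e^{2\epsilon k+C_\epsilon'\theta}$, and these bounds multiply over the groups by conditional independence.

Apply Lemma 7 with $\Phi$ the indicator that the selection is admissible, that (21) holds for every group, that $\tilde F\notin\mathcal U$, and that $\boldsymbol\xi^{\boldsymbol k}\in\mathcal A$. On the event of the proposition, $\sum_{\boldsymbol S}\Phi\ge1$. By Lemma 8, that event has probability at most
$$Z_{\boldsymbol k}\exp\{2\epsilon k_+-(\Lambda+c)K+o(K)\}\,\mathscr L(\mathcal A).$$
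Choose $\epsilon<c/4$. ∎

### 7.8 Proof of Proposition 12

We use Section 4 at order $\boldsymbol k'$, with $s=e^{-K^{2/3}}$. Let $\Phi$ be the indicator that the selection is admissible, that $R_i(I)\le s^2$ for all $i$, and that $\boldsymbol\xi^{\boldsymbol k'}\in\mathcal A$. If $\Phi=1$, Lemma 6(a) shows that $S_i$ consists exactly of the atoms with $\gamma_i\{y\}\ge s\lambda_{(i)}(y)$. At most one selection can therefore contribute, and
$$\Pi(\boldsymbol\xi^{\boldsymbol k'}\in\mathcal A)\ge\mathbb E\sum_{\boldsymbol S}\Phi.$$

Given $(v,Q)$, the total masses $R_i^x(I)$ are independent gamma variables with shapes at most $\theta$. They are all at most $s^2$ with conditional probability at least $(cs^{2\theta})^m=e^{-o(K)}$. Fix such an $\omega$, and fix $\boldsymbol\xi\in\mathcal A$. We show that an admissible configuration attains $\boldsymbol\xi$.

Write its $i$th component as $\xi_i=(1-t)\xi^{k_i'}(\gamma)+t\eta$, as in the definition of $\mathcal B_i$. For every $x\in I^{k_+'}$, (6) gives
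$$|\xi^{k_i'}(\lambda_{(i)}R_i^x)|\le K^Cs^2\le t\delta.$$
So $\xi_i-\xi^{k_i'}(\lambda_{(i)}R_i^x)$ is the moment vector of $(1-t)\gamma+tF_{0,i}^{\eta'}$ for some $\eta'$ with $|\eta'-\mathbf e|\le3\delta$. This measure dominates $tF_{0,i}/2$. Its Gaussian quadrature $S_i(x)$ therefore exists and satisfies $G_{k_i'}(S_i(x))\ge t/2\ge s$.

By Lemma 6(b), the nodes of $S_1(x),\dots,S_m(x)$ define a continuous map of $I^{k_+'}$ into itself. At a fixed point, which exists by Brouwer's theorem, the configuration has moment vector $\boldsymbol\xi$.

It remains to bound the Gram matrix from above. Since $|\xi^{k_i}(S_i)-\mathbf e|\le3\delta$, its first $k_i$ diagonal entries are at most $1+CK^2\delta$ by (7). The other $5w$ are at most $C^w$, because (6) gives $q_j^2\le\lambda_{k_i'}^{-1}\le C^w\lambda_{k_i}^{-1}$ for $j<k_i'$. The trace is thus below $1/s$, and the configuration is admissible. Hadamard's inequality gives
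$$\det G_{k_i'}(S_i)\le e^{O(w^2)}=e^{o(K)}.$$
Also $\gamma_i(I)\le2$. Lemmas 7 and 8 now yield
$$\mathbb E\sum_{\boldsymbol S}\Phi\ge Z_{\boldsymbol k'}\,e^{-\Lambda K-o(K)}\mathscr L(\mathcal A),$$
and $Z_{\boldsymbol k'}/Z_{\boldsymbol k}=e^{O(w\log K)}=e^{o(K)}$. ∎

### 7.9 Proof of Corollary 4

(i) Given $\boldsymbol X$, the new mixing distribution has law $\int\mathrm{DP}(\theta,\tilde F)\,\Pi(d\tilde F\mid\boldsymbol X)$. The map $P\mapsto\mathrm{DP}(\theta,P)$ is weakly continuous (Ghosal and van der Vaart, 2017, Chapter 4). By Theorem 3, this law tends to $\mathrm{DP}(\theta,\nu)$. The likelihood of a fixed data set is bounded, positive and continuous in the mixing distribution, so Bayes' formula preserves the convergence.

(ii) We may assume $N\ge L^4$. Regard $\Pi(\cdot\mid\boldsymbol X)$ as the prior for the additional data. By Theorem 3 and Markov's inequality, the integral of their likelihood ratio over $\{\tilde F\notin\mathcal U\}$ is at most $e^{-cK/2}$, with probability tending to one. It suffices to bound the full integral below by $e^{-o(K)}$.

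Let $\mathsf T$ be the total number of tables in the Chinese restaurant franchise of the first $m$ groups (Teh et al., 2006). A priori it is a sum of independent Bernoulli variables with total mean $O(L)$. Hence $\Pi(\mathsf T>L^3)\le e^{CL-L^3}$, and Lemma 9(b) gives $\Pi(\mathsf T>L^3\mid\boldsymbol X)\to0$ in probability.

Given the seating, the dishes and $\boldsymbol X$, the parent is a Pitman–Yor process conditioned on $\mathsf T$ draws. If $\mathsf T\le L^3$, each of the next $O(\log N)$ draws is a fresh draw from $F^*$ with conditional probability at least $1/N$. The construction in the proof of Lemma 9(b) thus applies to the additional groups, with $N$ in place of $n_\times$. It gives $\|F_i-F_{0,i}\|_*\le1/N$ for all of them, with conditional probability at least $e^{-C(\log N)^2}=e^{-o(K)}$. The proof of Lemma 9(a) holds for any sample size, and it bounds their log likelihood ratios on this event by $2K/\sqrt N\le1$. ∎

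### 7.10 Proof of Theorem 5

Here it is enough to compare powers of the sample sizes, as Rousseau and Mengersen (2011) and Ascolani (2026) do for one sample. The local constraints (22) are of the type obtained by Gassiat and van Handel (2014).

Let $z_1,\dots,z_r$ be all the true atoms, with $z_1\in\mathcal Z$. Write $l\sim i$ if $z_l$ is an atom of $F_{0,i}$, and let $r_i$ be the number of such $l$. Put
$$\epsilon_i=n_i^{-1/2},\qquad\bar\epsilon_l=\min_{i:\,l\sim i}\epsilon_i,\qquad D=\prod_i\epsilon_i^{\,r_i-1+\theta}\prod_l\bar\epsilon_l.$$
Choose disjoint intervals $B_l\ni z_l$, open in $I$, with $B_l\subset O$ when $z_l\in\mathcal Z$.

*Upper bound.* On $\mathcal G$, every fixed polynomial $P$ satisfies $|(F_i-F_{0,i})(P)|\le\epsilon_i^{1-o(1)}$. Let $\chi$ be bounded and affine on each $B_l$. It differs from its first order Hermite interpolant at the atoms of $F_{0,i}$ by at most $C\prod_{l\sim i}(y-z_l)^2$. This last polynomial has $F_{0,i}$-integral zero, so the same bound holds for $\chi$. In particular, for $l\sim i$,
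$$|F_i(B_l)-F_{0,i}\{z_l\}|\le\epsilon_i^{1-o(1)},\qquad\big|F_i\big((y-z_l)\mathbb 1_{B_l}\big)\big|\le\epsilon_i^{1-o(1)}.\tag{22}$$

Condition on the weights of the parent and of all groups, and on which $B_l$, if any, contains each atom. The locations within the $B_l$ are then independent, with bounded densities. On $\mathcal G$, each $F_i$ has an atom of mass at least $cL^{-3}$ in $B_l$ whenever $l\sim i$. Use such an atom for the group attaining $\bar\epsilon_l$. It shows that the second set of constraints in (22) has conditional probability at most $n_\times^{o(1)}\prod_l\bar\epsilon_l$.

Given $\tilde F$, the masses $F_i(B_l)$, $l\sim i$, and the remaining mass form a Dirichlet vector. Its last parameter is $a_i=\theta(1-\sum_{l\sim i}\tilde F(B_l))$. Since $1/\Gamma$ is bounded on $(0,\infty)$, integration of the Dirichlet density bounds the probability of the first set of constraints by $\epsilon_i^{\,r_i-1+a_i-o(1)}$, uniformly in $\tilde F$. These events are conditionally independent across groups. The product of all the bounds is
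$$D\,n_\times^{(\theta/2)\sum_l\tau(z_l)\tilde F(B_l)+o(1)}.$$
If $\tilde F(O)<1-\epsilon$, then $\sum_l\tau(z_l)\tilde F(B_l)\le\tau(z_1)-c$. Hence
$$\Pi\big(\mathcal G,\ \tilde F(O)<1-\epsilon\big)\le D\,n_\times^{\theta\tau(z_1)/2-c}.\tag{23}$$

*Lower bound.* Require the $l$th stick-breaking atom of $\tilde F$ to lie within $\bar\epsilon_l$ of $z_l$, for $l\le r$. Require also that the first weight be at least $1-1/L$ and that the next $r-1$ weights be at least $L^{-2}$. This has prior probability at least $n_\times^{-o(1)}\prod_l\bar\epsilon_l$.

Given such a parent, require $F_i$ to give the $l$th atom a mass within $\epsilon_i$ of $F_{0,i}\{z_l\}$, for every $l\sim i$. The Dirichlet parameter of the remaining mass is at most $\theta/L$ if $1\sim i$, and at most $\theta$ otherwise. The conditional probability is therefore at least
$$n_\times^{-o(1)}\,\epsilon_i^{\,r_i-1+\theta\mathbb 1\{1\not\sim i\}}.$$
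On this event $\|F_i-F_{0,i}\|_*\le C\epsilon_i$, so Lemma 9(a) gives $|\ell_i(F_i)|\le CK=o(L)$. With probability tending to one,
$$\int e^{\sum_i\ell_i}\,d\Pi\ge D\,n_\times^{\theta\tau(z_1)/2-o(1)}.$$
The integral of the likelihood ratio over the event in (23) has expectation equal to its prior probability. Markov's inequality and Lemma 9(c) complete the proof. ∎
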